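\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{On positive solutions of non-homogeneous tensor equations: counterexamples to the $\mathcal S$-tensor theorem and a short proof of a corrected version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coexistence equilibria of a higher-order Lotka-Volterra model are the positive solutions of a non-homogeneous tensor equation. The main theorem of Cui, Zhao, Zhang, Jard\'on-Kojakhmetov and Cao (arXiv:2405.18333) asserts that there is exactly one such solution whenever the coefficients are $\mathcal S$-tensors with a common positive vector. This assertion is false, so it cannot be proved at full strength. Existence fails for a $2\times2$ matrix, and uniqueness fails for a quadratic system in three unknowns whose coefficients are nonsingular $\mathcal M$-tensors. We give a short proof of a corrected theorem. A positive solution exists under a two-sided bound on the right-hand side, which follows from the original hypothesis when no off-diagonal entry is positive. The solution is unique if a weighted dominance condition holds at that solution. This condition is only sufficient, but its constants cannot be lowered. Under the same condition, the corresponding equilibrium is globally asymptotically stable in the positive orthant.
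\end{abstract}

\begin{IEEEkeywords}
Tensor equation, $\mathcal S$-tensor, $\mathcal M$-tensor, Counterexample, Lotka-Volterra model, Stability analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{igher-order} interactions describe how several species jointly affect the growth of another \cite{mayfield,letten}. Once they are added to the Lotka-Volterra model, a coexistence equilibrium is a positive solution of
\begin{equation}\label{eq:main}
F(x):=A_2x+A_3x^2+\cdots+A_kx^{k-1}=b,
\end{equation}
where $A_m$ is a tensor of order $m$ and $b$ is a positive vector.

The homogeneous case was studied first. Ding and Wei \cite{dingwei} proved that $Ax^{m-1}=b$ has a unique positive solution when $A$ is a nonsingular $\mathcal M$-tensor. Extensions to $\mathcal H^+$-tensors and to a class of $\mathcal S$-tensors were proposed in \cite{wang} and \cite{liu}. Cui et al.\ \cite{cui} then treated \eqref{eq:main} under the hypothesis
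\begin{equation}\tag{S}\label{eq:S}
\exists\, v>\zero:\quad A_mv^{m-1}>\zero,\quad m=2,\ldots,k.
\end{equation}
Their Theorem~1 asserts that \eqref{eq:S} gives exactly one positive solution for $b=\one$. (Its statement prints $A_{k-1}$ in place of $A_k$; its proof uses \eqref{eq:S}.)

This assertion is false. One counterexample is implicit in the work of Zhao et al.\ \cite[Proposition~1]{zhao}, who show that for the all-ones tensor in dimension at least two, the set of positive solutions is empty or infinite. That tensor is an $\mathcal S$-tensor, although the proposition is not presented as a counterexample. It leaves open whether the assertion holds for $\mathcal H^+$-tensors or for $\mathcal M$-tensors, which are the cases used in \cite{cui} for competition and cooperation. We show that it fails for both.

The tools for a repair are classical. Our existence proof is the box argument behind the Poincar\'e-Miranda theorem \cite{miranda}, and for nonnegative matrices its hypothesis is that of Walters \cite{walters}. When no off-diagonal entry is positive, existence also follows from the least-element method of Tamir \cite{tamir}, which Luo, Qi and Xiu \cite{luo} applied to tensors. For uniqueness and stability we examine a coordinate at which a ratio of two vectors is extreme, as is done in \cite{cui,metzler}.

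This paper makes three contributions. First, it refutes both halves of the assertion and locates the errors in its proof. Second, it proves a corrected statement, Theorem~\ref{thm:main}, whose existence part assumes a two-sided bound on $b$ and whose uniqueness part assumes a dominance condition at the solution. The proof consists of one application of Brouwer's theorem and one estimate on monomials. It needs no inverse map, monotone iteration or spectral theory. Third, the same estimate gives global stability under the same dominance condition. All numbered references to \cite{cui} concern its arXiv text. We have not examined the later journal version.

\emph{Notation:} Inequalities between vectors, including strict ones, hold in every component. The vectors $\zero$ and $\one$ have all entries $0$ and $1$. Throughout, $b>\zero$ and $k\ge2$.

\section{Tensor-based approach}

\subsection{Tensors}

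For a real tensor $A$ of order $m$ and dimension $n$, write
\[
(Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The entries $A_{i\cdots i}$ are \emph{diagonal}, and all others are \emph{off-diagonal}. We call $A$ a \emph{$\mathcal Z$-tensor} if no off-diagonal entry is positive, and an \emph{$\mathcal S$-tensor} if $Av^{m-1}>\zero$ for some $v>\zero$. It is \emph{irreducible} if there is no nonempty proper index set $I$ such that $A_{ii_2\cdots i_m}=0$ whenever $i\in I$ and $i_2,\ldots,i_m\notin I$.

Two facts are needed only to match the terminology of \cite{cui}. A $\mathcal Z$-tensor is a nonsingular $\mathcal M$-tensor if and only if it is an $\mathcal S$-tensor \cite{dqw}. Consequently, a tensor is an $\mathcal H^+$-tensor if it is strictly diagonally dominant with positive diagonal, that is, if each $A_{i\cdots i}$ exceeds the sum of the absolute values of the other entries with first index $i$.

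Dividing the $i$-th equation of \eqref{eq:main} by $b_i$ preserves \eqref{eq:S} and all these properties. Hence a counterexample for any $b>\zero$ gives one for $b=\one$.

\subsection{$\mathcal S$-tensors and counterexamples}

\begin{thm}\label{thm:false}
Hypothesis \eqref{eq:S} implies neither existence nor uniqueness of a positive solution of $F(x)=\one$.
\begin{itemize}
\item[a)] For $n=2$ and every $k\ge2$, there are nonnegative, irreducible, strictly diagonally dominant tensors satisfying \eqref{eq:S} for which there is no positive solution.
\item[b)] For $n=k=3$, there are nonsingular $\mathcal M$-tensors satisfying \eqref{eq:S} for which there are exactly three positive solutions. There are also irreducible ones for which there are at least three.
\end{itemize}
\end{thm}

\begin{IEEEproof}
For a), take
\begin{equation}\label{eq:exa}
A_mx^{m-1}=\begin{pmatrix}4x_1^{m-1}+3x_2^{m-1}\\ x_1^{m-1}+2x_2^{m-1}\end{pmatrix},\quad m=2,\ldots,k.
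\end{equation}
These tensors have the listed properties, with $v=\one$. Since $F_1(x)>F_2(x)$ for every $x>\zero$, the two components cannot both equal $1$.

For b), consider
\begin{equation}\label{eq:exb}
\begin{aligned}
2x_1+x_1^2-x_2x_3&=1,\\
54x_2+x_2^2-105x_1^2&=7,\\
x_3+x_3^2&=2.
\end{aligned}
\end{equation}
Here $A_2=\operatorname{diag}(2,54,1)$ and $A_3$ is a $\mathcal Z$-tensor. The vector $v=(1,11,\tfrac1{12})$ gives $A_2v>\zero$ and $A_3v^2=(\tfrac1{12},16,\tfrac1{144})>\zero$. For a positive solution, the third equation forces $x_3=1$, and the first gives $x_2=x_1^2+2x_1-1$. The second becomes
\[
(x_1-1)(x_1-2)(x_1-3)(x_1+10)=0.
\]
The positive solutions are therefore
\begin{equation}\label{eq:three}
(1,2,1),\qquad(2,7,1),\qquad(3,14,1).
\end{equation}
At these points the Jacobian is
\begin{equation}\label{eq:jac}
F'(x)=\begin{pmatrix}2+2x_1&-1&-x_2\\-210x_1&54+2x_2&0\\0&0&3\end{pmatrix},
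\end{equation}
and its leading $2\times2$ minor equals $22$, $-12$ and $26$, respectively. Now subtract a small $\epsilon>0$ from every off-diagonal entry of $A_2$ and $A_3$. The resulting $\mathcal Z$-tensors are irreducible and still satisfy \eqref{eq:S}. The three solutions persist by the implicit function theorem.
\end{IEEEproof}

\begin{remark}
Two steps fail in the proof of \cite[Theorem~1]{cui}. The first is the claim that an increasing map $f$ has an increasing inverse. For \eqref{eq:exa} with $k=2$, the map constructed there is $f(x)=(4x_1+3x_2,\,x_1+4x_2)$. It satisfies $f(2,1)<f(1,3)$, although $(2,1)\not\le(1,3)$. The second is the claim that $F(\tau y)<F(y)$ for a solution $y$ and $0<\tau<1$. Hypothesis \eqref{eq:S} gives this along the ray through $v$, but not along the ray through $y$. In \eqref{eq:exb}, the solution $y=(2,7,1)$ has $F_2(y/2)=96.25>7=F_2(y)$.
\end{remark}

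\begin{remark}
Example \eqref{eq:exa} also refutes Corollary~1 and Theorems~5 and~16 of \cite{cui}. With $k=2$, it refutes the statement on $\mathcal H^+$-tensors as quoted from \cite{wang} in \cite[Lemma~3]{cui} and \cite[Lemma~2]{zhao}. Part b) refutes the uniqueness assertion of \cite[Theorem~9]{cui}.
\end{remark}

In fact, every system of the form \eqref{eq:main} can be embedded in one that satisfies \eqref{eq:S}.

\begin{prop}\label{prop:embed}
For arbitrary $A_2,\ldots,A_k$, there is a system of the same degree in the unknowns $(x,s,t)\in\mathbb R^{n+2}$, with right-hand side $\one$ and satisfying \eqref{eq:S}, whose positive solutions project bijectively onto those of $F(x)=\one$.
\end{prop}

\begin{IEEEproof}
Let $p(s)=s+\cdots+s^{k-1}$ and consider
\[
F(x)+M\bigl(p(s)-p(t)\bigr)\one=\one,\quad p(s)=1,\quad p(t)=1.
\]
For large $M$, \eqref{eq:S} holds with $v=(\one,2,1)$. The last two equations determine $s=t>0$, and the others then reduce to $F(x)=\one$.
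\end{IEEEproof}

\subsection{The corrected theorem}

Write $A_m=Z_m+N_m$, where $N_m$ consists of the positive off-diagonal entries of $A_m$ and $Z_m$ of all the others. Thus $Z_m$ is a $\mathcal Z$-tensor, and $F=G+H$ with
\[
G(x)=\sum_{m=2}^kZ_mx^{m-1},\qquad H(x)=\sum_{m=2}^kN_mx^{m-1}.
\]
For a vector $y>\zero$, define
\[
c_m=Z_my^{m-1}-(2^{m-1}-1)N_my^{m-1},\qquad s_j=\sum_{m=j}^kc_m.
\]
We say that $y$ is \emph{dominant} if $s_2>\zero$ and $s_j\ge\zero$ for $3\le j\le k$. This holds, for instance, if every $c_m$ is positive.

\begin{thm}\label{thm:main}
Let $A_2,\ldots,A_k$ be real tensors and let $b>\zero$.
\begin{itemize}
\item[a)] If $H(u)<b\le G(u)$ for some $u>\zero$, then \eqref{eq:main} has a solution $y$ with $\zero<y\le u$.
\item[b)] A dominant positive solution $y$ is the only nonnegative solution. More precisely, let $x\ge\zero$ with $x\ne y$, and let the index $i$ attain $\delta=\max_j|x_j/y_j-1|$. Then
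\begin{equation}\label{eq:key}
\operatorname{sign}(x_i-y_i)\,\bigl(F_i(x)-b_i\bigr)\ge\delta\,(s_2)_i>0.
\end{equation}
\end{itemize}
\end{thm}

\begin{IEEEproof}
a) By Brouwer's theorem, the continuous self-map
\[
\Phi_i(x)=\min\bigl\{u_i,\max\{0,\,x_i+b_i-F_i(x)\}\bigr\}
\]
of the box $\zero\le x\le u$ has a fixed point $y$. If $y_i=0$, then $G_i(y)\le0$, so $F_i(y)\le H_i(u)<b_i$ and $\Phi_i(y)>0$, a contradiction. Hence $y>\zero$. The equation $\Phi_i(y)=y_i$ now gives $F_i(y)\le b_i$, with equality if $y_i<u_i$. If $y_i=u_i$, then $F_i(y)\ge G_i(y)\ge G_i(u)\ge b_i$, so equality holds again.

b) Put $\xi_j=x_j/y_j$. Fix $m$ and let $e=m-1$. Split the sum $(A_my^e)_i$ as $d-\beta+\nu$, where $d$ is the diagonal term, and $-\beta\le0$ and $\nu\ge0$ collect the negative and the positive off-diagonal terms. Thus $(c_m)_i=d-\beta-(2^e-1)\nu$.

Replacing $y$ by $x$ multiplies each term by a monomial $\mu$ of degree $e$ in $\xi$, and multiplies the diagonal term by $\xi_i^e$. Expanding $\mu$ in the quantities $\xi_j-1$ shows that
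\[
|\mu-1|\le g_m:=(1+\delta)^e-1.
\]

If $\xi_i=1+\delta$, then $\xi_i^e=1+g_m$, and therefore
\[
(A_mx^e-A_my^e)_i\ge(d-\beta-\nu)g_m\ge(c_m)_i\,g_m.
\]

If $\xi_i=1-\delta$, then $\delta\le1$. Put $h_m=1-(1-\delta)^e$, so that $\mu\ge1-h_m=\xi_i^e$. The binomial theorem gives $g_m\le(2^e-1)\delta\le(2^e-1)h_m$, and therefore
\[
(A_my^e-A_mx^e)_i\ge(d-\beta)h_m-\nu g_m\ge(c_m)_i\,h_m.
\]

Let $w_m=g_m$ in the first case and $w_m=h_m$ in the second. In both cases $\delta=w_2\le w_3\le\cdots\le w_k$. Summing over $m$, we find that the left side of \eqref{eq:key} is at least
\[
\sum_{m=2}^k(c_m)_iw_m=\delta(s_2)_i+\sum_{j=3}^k(s_j)_i(w_j-w_{j-1}).
\]
The last sum is nonnegative. This proves \eqref{eq:key}, and in particular $F(x)\ne b$.
\end{IEEEproof}

For $\mathcal Z$-tensors, the existence half of the original assertion is true, and its uniqueness half becomes true if the common vector $v$ can be taken to be a solution.

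\begin{cor}\label{cor:Z}
Let $A_2,\ldots,A_k$ be $\mathcal Z$-tensors, not all zero, and let $v>\zero$ satisfy $A_mv^{m-1}>\zero$ for every nonzero $A_m$. Then \eqref{eq:main} has a positive solution $y$ for every $b>\zero$. It is dominant, and hence unique, in each of the following cases:
\begin{itemize}
\item[a)] $\sum_{m=j}^kA_my^{m-1}\ge\zero$ for $3\le j\le k$;
\item[b)] all nonzero $A_m$, except possibly the one of lowest order, are diagonal.
\end{itemize}
\end{cor}

\begin{IEEEproof}
Here $H=0$ and $G=F$, so Theorem~\ref{thm:main}a) applies to $u=tv$ for large $t$. Moreover, $c_m=A_my^{m-1}$ and $s_2=b>\zero$, which settles a). For b), let $p$ be the lowest order with $A_p\ne0$. Then $s_j=b$ for $j\le p$. For $j>p$, the tensors occurring in $s_j$ are diagonal and nonnegative, so $s_j\ge\zero$.
\end{IEEEproof}

Case b) contains the theorem of Ding and Wei \cite{dingwei}. Example \eqref{eq:exb} shows that ``lowest'' cannot be replaced by ``highest''.

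\begin{remark}
Corollary~\ref{cor:Z} does not need Brouwer's theorem. Following \cite{tamir,luo}, let $y$ minimize $\sum_jx_j$ on the nonempty compact set $\{\zero\le x\le u: F(x)\ge b\}$. Since $y_i=0$ would give $F_i(y)\le0$, we have $y>\zero$. If $F_i(y)>b_i$, a small decrease of $y_i$ preserves this inequality and decreases no other $F_j$, contradicting minimality. Hence $F(y)=b$.
\end{remark}

For nonnegative tensors, dominance can be certified in advance by solving scalar equations.

\begin{cor}\label{cor:N}
Let every $A_m$ be nonnegative with positive diagonal. Define $u>\zero$ by $G(u)=b$. Suppose that $H(u)<b$, and define $l>\zero$ by $G(l)=b-H(u)$. If
\[
Z_ml^{m-1}>(2^{m-1}-1)N_mu^{m-1},\quad m=2,\ldots,k,
\]
then \eqref{eq:main} has exactly one positive solution $y$. It is dominant, and $l\le y\le u$.
\end{cor}

\begin{IEEEproof}
Each $G_i$ depends only on $x_i$ and increases strictly from $0$ to $\infty$, so $u$ and $l$ are well defined. Theorem~\ref{thm:main}a) gives a positive solution $y\le u$. From $G(y)=b-H(y)\ge G(l)$ we obtain $y\ge l$. Hence every $c_m$ is positive, and Theorem~\ref{thm:main}b) applies.
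\end{IEEEproof}

\begin{prop}\label{prop:sharp}
For each $m\ge2$, Theorem~\ref{thm:main}b) becomes false if the factor $2^{m-1}-1$ in $c_m$ is replaced by a smaller number $\gamma$.
\end{prop}

\begin{IEEEproof}
For $m=2$, take the equation $x_1+x_2=2$ twice, with $y=\one$. For $m\ge3$, let $e=m-1$. Choose $\nu\in(0,1)$ with $\gamma\nu<1<(2^e-1)\nu$, and then $\theta\in(0,1)$ with $\nu((1+\theta)^e-1)>1$. The system
\[
x_1+\theta x_2=1+\theta,\qquad \nu x_1^e+x_2^e=1+\nu
\]
has the solution $y=\one$. The only nonzero modified vectors are $c_2=(1-\theta,0)$ and $c_m=(0,1-\gamma\nu)$, so $y$ is dominant in the modified sense. On the line $x_1=1+\theta(1-x_2)$, the function $q(x_2)=\nu x_1^e+x_2^e-1-\nu$ satisfies $q(0)>0$, $q(1)=0$ and $q'(1)=e(1-\nu\theta)>0$. It therefore has a zero in $(0,1)$, which gives a second positive solution.
\end{IEEEproof}

\section{Higher-order Lotka-Volterra model}

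Consider, with rates $r_i>0$, the system
\begin{equation}\label{eq:lv}
\dot x_i=r_ix_i\bigl(b_i-F_i(x)\bigr),\qquad i=1,\ldots,n.
\end{equation}
The model of \cite{cui} is the case $b=\one$ and $F(x)=-Ax-Bx^2$.

\begin{thm}\label{thm:lv}
If $y$ is a dominant positive solution of \eqref{eq:main}, then $y$ is a stable equilibrium of \eqref{eq:lv}. Every trajectory with $x(0)>\zero$ exists for all $t\ge0$ and converges to $y$ exponentially.
\end{thm}

\begin{IEEEproof}
The trajectory stays positive as long as it exists, and we may assume that it never equals $y$. Let $V=\max_j|x_j/y_j-1|$ and $\kappa=\min_jr_j(s_2)_j>0$. As a maximum of finitely many smooth functions of $t$, the function $V$ is locally Lipschitz, and its right derivative $D^+V$ is the derivative of $|x_i/y_i-1|$ for some maximizing index $i$. By \eqref{eq:key},
\[
D^+V\le-\kappa\,\frac{x_i}{y_i}\,V.
\]
Thus $V$ is nonincreasing, which gives stability, boundedness and existence for all $t\ge0$.

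While $V\ge1$, positivity of $x_i$ forces $x_i/y_i=1+V$, so $D^+V\le-\kappa V$. Hence $V(t_0)<1$ for some $t_0$. For $t\ge t_0$ we have $x_i/y_i\ge1-V(t_0)$, and therefore $D^+V\le-\kappa(1-V(t_0))V$. Exponential convergence follows.
\end{IEEEproof}

\begin{cor}\label{cor:lv}
Let $b=\one$ and $F(x)=-Ax-Bx^2$.
\begin{itemize}
\item[a)] (Cooperation.) If $-A$ and $-B$ are $\mathcal Z$-tensors satisfying \eqref{eq:S}, then a positive equilibrium $y$ exists. If also $By^2\le\zero$, it is the only one, and it is globally asymptotically stable in the positive orthant.
\item[b)] (Pure competition.) If $-A$ and $-B$ satisfy the hypotheses of Corollary~\ref{cor:N}, then there is exactly one positive equilibrium, and it is globally asymptotically stable in the positive orthant.
\end{itemize}
\end{cor}

\begin{IEEEproof}
Combine Theorem~\ref{thm:lv} with Corollary~\ref{cor:Z}a) and with Corollary~\ref{cor:N}, respectively.
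\end{IEEEproof}

Part a) confirms the conditional stability assertion at the end of \cite[Theorem~9]{cui}, without its assumptions of irreducibility and $Ay<\zero$. Part b) replaces \cite[Theorem~16]{cui}.

\section{Numerical examples}

First, let $F$ and $b$ be given by \eqref{eq:exb}, so that \eqref{eq:lv} is cooperative. At each equilibrium $y$ in \eqref{eq:three}, the linearization $-\operatorname{diag}(r_iy_i)F'(y)$ is block triangular, and its last diagonal entry is negative. Its leading $2\times2$ block has negative trace, and the determinant of this block has the sign of the corresponding minor of \eqref{eq:jac}. Hence $(1,2,1)$ and $(3,14,1)$ are asymptotically stable and $(2,7,1)$ is a saddle, for all positive rates. These equilibria are hyperbolic, so for fixed rates the bistability persists under a small irreducible perturbation as in Theorem~\ref{thm:false}b).

Second, consider a system with off-diagonal entries of both signs:
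\[
\begin{aligned}
4x_1-2x_2+5x_1^2+x_2^2&=8,\\
x_1+3x_2+3x_2^2-x_1x_2&=6.
\end{aligned}
\]
For $u=(2,2)$ we have $H(u)=(4,2)$ and $G(u)=(24,14)$, so Theorem~\ref{thm:main}a) applies. The solution $y=(1,1)$ has $c_2=c_3=(2,2)$ and is therefore dominant. It is the only nonnegative solution, and it attracts every positive trajectory of \eqref{eq:lv}.

\section{Conclusion}

A common positive vector for the coefficient tensors guarantees neither existence nor uniqueness of a positive solution of \eqref{eq:main}, so the main theorem of \cite{cui} cannot be proved as stated. For $\mathcal Z$-tensors the hypothesis gives existence, but it still allows several solutions and bistable dynamics. For arbitrary signs, the bound $H(u)<b\le G(u)$ gives existence, and dominance at a solution gives uniqueness and global stability in the positive orthant. These conditions are sufficient; we do not claim a characterization of all uniquely solvable systems.

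\end{document}
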